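\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\CC{\mathcal{C}}
\def\CV{\mathcal{V}}
\def\bR{\mathbb{R}}
\def\sgn{\mathrm{sgn}}

\begin{document}
\title{Aggregating uncertainty in extreme risks -- sharp limits for likelihood-based valuation of Pareto tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen has shown that, over certain ranges of the tail probability $\beta$, the explosion of data-robust risk measures can be repaired by truncating the likelihood. We ask how much further other repairs could go. We consider monotone valuations which use only the likelihood, do not depend on its parametrization, and cover a fixed likelihood region to within one unit of money. We require the margin for uncertainty on two independent books with the same fitted model to be at least $\rho$ times the margin on one, for every fraction of the books. For Value at Risk and expected shortfall, with $N$ Pareto observations, we find to first order the largest value of $\log(1/\beta)$ at which such a valuation can be finite. It is of order $\log N$ if $\rho>\sqrt2$, of order $N^{1/4}$ if $\rho=\sqrt2$, and of order $N^{1/2}$ if $1<\rho<\sqrt2$. In particular, if margins are to add, no valuation in this class improves the exponent in Cohen's range $1/\beta=o(N^{1-\eta})$ for expected shortfall.
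\end{abstract}

\section{Introduction}

A capital requirement computed from data has two parts. One is the risk of the position under the fitted model. The other is a margin, held because the fitted model may be wrong. For everyday losses the margin is a small correction. For losses far beyond the observations it can be the larger part, and it is not obvious that a sensible rule for computing it gives a finite answer.

The DR-expectation of Cohen \cite{Cohen2016} is one such rule. It maximizes risk over a family of models, less a penalty $(\alpha/k)^\gamma$, where $\alpha$ is the negative log-likelihood ratio. For Pareto models and $\gamma<\infty$, it assigns infinite value to Value at Risk and expected shortfall. The remedy proposed in \cite{Cohen2017} is to discard the models with $\alpha>N^\delta$, and to trust the result when the maximizer lies strictly inside the remaining region. For $\gamma=1$ and expected shortfall, this is shown to succeed when $1/\beta=o(N^{1-\eta})$ for some $\eta>0$. That is a sufficient condition for one method, and it leaves open whether a different regularization could see much further into the tail.

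To pose this question, we must say what a regularization should preserve. Finiteness alone is too little, as the worst case over a likelihood interval gives a finite Value at Risk at every level. We shall use a feature of the DR-expectation which makes sense for any valuation: the factor by which the margin grows when an independent copy of a book of business is added. In a Gaussian setting this factor is $2^{\gamma/(2\gamma-1)}$. It equals $2$ when $\gamma=1$, so that margins add. It falls to $\sqrt2$ when $\gamma=\infty$, which is the familiar square-root rule for combining independent errors.

Additivity over independent risks is a classical requirement on premium principles; see Gerber \cite{Gerber1974}, Goovaerts, Kaas, Laeven and Tang \cite{Goovaerts2004} and Mu, Pomatto, Strack and Tamuz \cite{Mu2024}. Fritz, Mu and Tamuz \cite{Fritz} show that, on spaces of heavy-tailed laws, monotonicity and additivity leave only multiples of the expectation, or nothing but zero. These results concern known distributions and exact additivity. Decision rules built from the likelihood alone are studied by Cattaneo \cite{Cattaneo2013}, from whom we take the idea of describing them by monotonicity and invariance. A Bayesian counterpart of the explosion appears in Geweke \cite{Geweke2001} and Weitzman \cite{Weitzman2009}.

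In this paper we fix a factor $\rho>1$ and ask at which tail levels some likelihood-based valuation is finite while its margins grow by at least this factor. Write $\hat\theta$ for the fitted Pareto index, which we suppose converges as $N\to\infty$ (to a limit above $1$, in the case of expected shortfall). For Value at Risk and expected shortfall, Theorem \ref{thm:main} shows that the largest possible value of $\log(1/\beta)/\hat\theta$ is asymptotically
\begin{equation}\label{eq:horizon}
H_N(\rho)=\begin{cases}
\gamma\,(\log N-2\log\log N) & \text{if }\rho=2^{\gamma/(2\gamma-1)}>\sqrt2,\\[2pt]
\sqrt{(1+\sqrt2)\log 2}\;(N/k)^{1/4} & \text{if }\rho=\sqrt2,\\[2pt]
\log(1+x_\rho)\,\sqrt{N/(2k)} & \text{if }1<\rho<\sqrt2,
\end{cases}
\end{equation}
where $x_\rho$ is a constant defined in Lemma \ref{lem:lines}. The polynomial barrier in \cite{Cohen2017} is therefore shared by every valuation in our class which aggregates by a fixed factor above $\sqrt2$. Below $\sqrt2$ one reaches the scale $\sqrt N$, at which the relative error of an extreme quantile estimate ceases to be small (cf.\ de Haan and Ferreira \cite[Chapter 4]{deHaan2006}). The square-root rule itself has an intermediate horizon, with an exponent of its own.

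We begin by describing the class of valuations. We then give finite-sample bounds, and matching constructions, for a general risk assessment, and evaluate them for three measures of tail risk. The impossibility result is proved in the Appendix.

\begin{remark}
The valuations we allow need not be convex, and may be tailored to the data and to $\beta$. Those we construct are convex, and are tailored in this way. We say nothing about rules which use a prior, or which are told how the parameter splits into books; Remark \ref{rem:box} shows that some restriction of this kind is needed.
\end{remark}

\section{Likelihood-based valuations}

Suppose the losses of a book have the Pareto density $\theta x^{-(1+\theta)}$, $x>1$, with $\theta>0$ unknown. Given $N$ independent observations, the MLE is $\hat\theta=N/\sum_i\log X_i$, and the divergence (the negative log-likelihood ratio) is
\[\alpha_N(\theta)=N\Big(\frac{\theta}{\hat\theta}-1-\log\frac{\theta}{\hat\theta}\Big).\]
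Beside this book we place a replica. It has its own unknown index and its own independent sample, with the same size $N$ and the same estimate $\hat\theta$. The joint parameter space and divergence are
\[\Theta=(0,\infty)^2,\qquad \alpha(\theta_1,\theta_2)=\alpha_N(\theta_1)+\alpha_N(\theta_2).\]

A position is described by its risk under each model. We write $\CC$ for the set of continuous functions $F:\Theta\to(-\infty,\infty]$ which are bounded below. An uncertainty aversion parameter $k>0$ is fixed throughout.

\begin{definition}\label{def:val}
A map $\CV:\CC\to(-\infty,\infty]$ is a likelihood-based valuation if
\begin{enumerate}[(i)]
\item $\CV(0)=0$, $\CV(F+d)=\CV(F)+d$ for $d\in\bR$, and $\CV(F)\le\CV(G)$ for $F\le G$,
\item $\CV(F)=\sup_{M<\infty}\CV(F\wedge M)$,
\item $\CV(F\circ T)=\CV(F)$ for every diffeomorphism $T$ of $\Theta$ with $\alpha\circ T=\alpha$.
\end{enumerate}
It is prudent if $\CV(F)\ge\sup_{\{\alpha\le k\}}F-1$ for all $F\in\CC$.
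\end{definition}

Property (iii) holds for any rule which sees only the likelihood function and gives the same answer in every smooth parametrization. Prudence says that, if the true model lies in the region $\{\alpha\le k\}$, then no position is undervalued by more than one unit of money.

\begin{example}\label{ex:penalty}
For any $\Phi:[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$, the map
\[F\mapsto\sup_{\{\Phi(\alpha)<\infty\}}\{F-\Phi(\alpha)\}\]
is a convex likelihood-based valuation. It is prudent if $\Phi\le1$ on $[0,k]$. This covers the DR-expectations, where $\Phi(\alpha)=(\alpha/k)^\gamma$, and their truncations at any level $N^\delta\ge k$. Maxima, minima and weighted averages of finitely many likelihood-based valuations are again likelihood-based.
\end{example}

\subsection{Margins and their aggregation}

Let $R(\theta)\in(0,\infty]$ be the risk of one book when its index is $\theta$, and suppose that $R$ is continuous and $\hat R=R(\hat\theta)$ is finite. The margins for holding a fraction $a$ of one book, and of both books, are
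\[m_1(a)=\CV\big(aR(\theta_1)\big)-a\hat R,\qquad m_2(a)=\CV\big(aR(\theta_1)+aR(\theta_2)\big)-2a\hat R.\]
Under each model the two risks are simply summed. Any saving in $m_2$ therefore comes from the independence of the estimation errors.

\begin{definition}\label{def:attain}
For $\rho>1$, we say that $R$ is $\rho$-attainable if some prudent likelihood-based valuation satisfies
\[m_1(1)<\infty\qquad\text{and}\qquad m_2(a)\ge\rho\,m_1(a)\quad\text{for all }a\in(0,1].\]
\end{definition}

\begin{example}
For a Gaussian mean estimated with standard error $\sigma$, the margin of the DR-expectation is proportional to $\sigma^{2\gamma/(2\gamma-1)}$; see \cite[Example 2]{Cohen2016}. Adding a replica replaces $\sigma$ by $\sqrt2\sigma$, and so multiplies the margin by
\begin{equation}\label{eq:rho}
\rho=2^{\gamma/(2\gamma-1)}.
\end{equation}
Whenever $\rho>\sqrt2$, we shall let $\gamma\in(1/2,\infty)$ be defined by \eqref{eq:rho}, and put $\mu=1/(2\gamma-1)$. Then $\rho/\sqrt2=2^{\mu/2}$ and $1+1/\mu=2\gamma$.
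\end{example}

\begin{example}\label{ex:cohen}
Take the DR-expectation with $\gamma=1$, truncated at $N^\delta\ge k$. Suppose $m_1(1)$ is finite and is achieved at a divergence of at most $N^\delta/2$. Reducing $a$ cannot increase the divergence of a maximizer. The one-book maximizer can then be used for both books at once, so $m_2(a)=2m_1(a)$ for all $a\le1$.

For expected shortfall with $1/\beta=o(N^{1-\eta})$, Theorems 1 and 2 of \cite{Cohen2017} place the maximizer at a divergence $o_P(N^\delta)$, with $\delta<1$. (The restriction $\theta>1$ made there does not affect the truncated region, for large $N$.) In this range, therefore, expected shortfall is $2$-attainable with probability tending to one.
\end{example}

\begin{remark}\label{rem:box}
One could truncate each book separately, maximizing $F-\alpha/k$ over the box $\{\alpha_N(\theta_1)\le k,\ \alpha_N(\theta_2)\le k\}$. This rule is prudent, has additive margins and gives a finite Value at Risk at every level. However, it violates (iii), because it uses information which the likelihood does not contain. The joint likelihood also factorizes in the coordinates $\theta_1+\theta_2$ and $\theta_1/(\theta_1+\theta_2)$, and the same recipe in these coordinates gives a different box.
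\end{remark}

\section{Limits of regularization}

We shall need only the following properties of the risk assessment.

\begin{assumption}\label{assn:R}
The function $R:(0,\infty)\to(0,\infty]$ is continuous and finite at $\hat\theta$. As a function of $1/\theta$, $\log R$ is convex and nondecreasing, and is strictly increasing where finite.
\end{assumption}

It is convenient to use the signed root of the likelihood ratio,
\[z=\sgn(\hat\theta-\theta)\sqrt{2\alpha_N(\theta)}.\]

\begin{lemma}\label{lem:root}
The map $\theta\mapsto z$ is a diffeomorphism of $(0,\infty)$ onto $\bR$, and $1/\theta$ is an increasing convex function of $z$.
\end{lemma}
\begin{proof}
Put $w=\log(\hat\theta/\theta)$ and $h(w)=e^{-w}-1+w$. As $h(w)/w^2$ is analytic and positive, $z=w\sqrt{2Nh(w)/w^2}$ is analytic in $w$. It has positive derivative and range $\bR$. For $w\neq0$, its second derivative has the sign of
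\[\sgn(w)\big(2hh''-(h')^2\big)=2\,\sgn(w)\,e^{-w}(w-\sinh w)<0.\]
Hence $w$, and with it $1/\theta=e^w/\hat\theta$, is increasing and convex in $z$.
\end{proof}

We identify $\Theta$ with the plane of points $\mathbf z=(z_1,z_2)$, so that $\alpha=|\mathbf z|^2/2$. Regarding $R$ as a function of $z$, define
\[\psi(z)=\log(R/\hat R),\qquad y(z)=e^{\psi(z)}-1,\qquad \nu=y(\sqrt{2k}),\qquad\bar\nu=\nu\wedge1.\]
Under Assumption \ref{assn:R}, Lemma \ref{lem:root} shows that $\psi$ and $y$ are convex and nondecreasing, and they vanish at zero. The function $y$ takes each value in $[0,\infty)$ exactly once. The number $\nu$ is the relative increase in risk at the edge of the likelihood interval.

Two books will be compared with one through the function
\[\Gamma(x)=\max_{0\le\omega\le\pi/2}\big\{(1+x)^{\cos\omega}+(1+x)^{\sin\omega}-2\big\},\qquad x\ge0,\]
and its least concave majorant $\bar\Gamma$. We call a pair $(\lambda,d)$ \emph{admissible} if $1\le\lambda\le\sqrt2$ and $\Gamma(x)\le\lambda x+d$ for all $x\ge0$. We also write
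\[b=\frac{\sqrt2-1}{2},\qquad D=\frac{\log2}{\sqrt2\,b}=(2+\sqrt2)\log2.\]

\begin{lemma}\label{lem:lines}\leavevmode
\begin{enumerate}[(i)]
\item The pair $(\sqrt2,0)$ is admissible.
\item The pair $(1+\eta,\eta^{-3})$ is admissible for $0<\eta\le\sqrt2-1$.
\item For $0<b'<b$ there is $x_1>0$ such that $(\sqrt2-2b'x,\,b'x^2)$ is admissible for all $x\in(0,x_1]$.
\item For $1<\rho<\sqrt2$, the equation $\bar\Gamma(x)=\rho x$ has a unique positive root $x_\rho$, and $\bar\Gamma(x)>\rho x$ on $(0,x_\rho)$. The pair $(\lambda,(\rho-\lambda)x_\rho)$ is admissible for some $\lambda<\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $(1+x)^u-1\le ux$ for $u\in[0,1]$. For (ii), one of the two exponents is below $3/4$, so $\Gamma(x)\le x+x^{3/4}\le(1+\eta)x+\eta^{-3}$.

For (iii), put $\sigma=\cos\omega+\sin\omega$. The expression defining $\Gamma$ equals $\sigma x+(1-\sigma)x^2/2+O(x^3)$, uniformly in $\omega$, so
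\[\Gamma(x)=\sqrt2x-bx^2+O(x^3)\qquad\text{as }x\to0.\]
Choose $x_1$ so that $2b'x_1\le\sqrt2-1$ and $\Gamma(u)\le\sqrt2u-b'u^2$ on $[0,2x_1]$. The proposed line is tangent to this parabola at $x$, so it lies above $\Gamma$ on $[0,2x_1]$. As $\Gamma$ is a maximum of concave functions vanishing at zero, $\Gamma(u)/u$ is nonincreasing. For $u\ge2x_1$ this gives $\Gamma(u)\le(\sqrt2-2b'x_1)u$, which is also below the line.

For (iv), the expansion and (i) give $\bar\Gamma(x)/x\to\sqrt2$ as $x\to0$. Part (ii) and the bound $\Gamma(x)\ge x$ give $\bar\Gamma(x)/x\to1$ as $x\to\infty$. The first claims follow by concavity. A supporting line to $\bar\Gamma$ at $x_\rho$ has slope $\lambda\ge1$ because $\Gamma(x)\ge x$, and $\lambda<\rho$ because $\bar\Gamma(x)>\rho x$ to the left of $x_\rho$.
\end{proof}

Our impossibility result holds for every sample size and every data set.

\begin{theorem}\label{thm:lower}
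Suppose Assumption \ref{assn:R} holds and $R$ is $\rho$-attainable, and let $\epsilon>0$. There is a constant $K$, depending only on $\rho$ and $\epsilon$, such that
\begin{enumerate}[(i)]
\item if $\rho>\sqrt2$, then $\hat R\le K\bar\nu^{-2\gamma}$,
\item if $\rho=\sqrt2$, then $\log\hat R\le(D+\epsilon)/\bar\nu+K$,
\item if $1<\rho<\sqrt2$, then $\nu\le x_\rho+\epsilon$ or $\hat R\le K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}
The mechanism behind (ii) can be seen from the worst case over $\{\alpha\le k\}$. For this valuation $m_2/m_1\le\Gamma(\nu)/\nu\approx\sqrt2-b\nu$, so it narrowly misses the square-root rule. To make up the difference, a valuation must look a little further from the MLE each time the position grows by a factor $\sqrt2$. This makes the difference larger, and the process diverges after about $\sqrt2/(b\nu)$ steps.
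\end{remark}

For a converse, we need $\psi$ not to bend too quickly.

\begin{definition}
We say $R$ has curvature at most $c$ if
\[\psi(ut)\ge u\big(\psi(t)-c\,\psi(t)^2\big)\]
whenever $u\in[0,1]$, $t\ge0$ and $\psi(t)<\infty$.
\end{definition}

If $R$ has curvature at most $c$ and $y(t)=x\ge0$, then
\[2y(t/\sqrt2)\ge2\exp\Big(\frac{\log(1+x)-c\log^2(1+x)}{\sqrt2}\Big)-2,\]
and the right hand side is $\sqrt2x-(b+\sqrt2c)x^2+O(x^3)$. Hence, for any $B>b+\sqrt2c$, there is $\bar x>0$, depending only on $c$ and $B$, such that
\begin{equation}\label{eq:pair}
2y(t/\sqrt2)\ge\sqrt2\,y(t)-B\,y(t)^2\qquad\text{whenever }0\le y(t)\le\bar x.
\end{equation}
The next lemma uses convex duality to build a penalty from a proposed margin.

\begin{lemma}\label{lem:build}
Suppose Assumption \ref{assn:R} and \eqref{eq:pair} hold, and $\nu\le\bar x$. Let $f\ge0$ be convex on $[0,\sqrt2\hat R]$ and differentiable away from zero, with $f(0)=0$ and $f'\le\bar x$. If
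\begin{enumerate}[(a)]
\item $f(\sqrt2s)-\rho f(s)\ge Bs\,f'(\sqrt2s)^2$ for $0<s\le\hat R$, and
\item $s\nu-f(s)\le1$ for $0\le s\le\sqrt2\hat R$,
\end{enumerate}
then $R$ is $\rho$-attainable by a convex valuation.
\end{lemma}
\begin{proof}
The function $f^*(x)=\sup_{0\le s\le\sqrt2\hat R}\{sx-f(s)\}$ is nondecreasing, and $f^*(0)=0$. Define
\[\CV(F)=\sup\big\{F(\mathbf z)-f^*\big(y(|\mathbf z|)\big):\ y(|\mathbf z|)\le\bar x\big\}.\]
This has the form of Example \ref{ex:penalty}, and it is prudent by (b).

Let $s=a\hat R$, with $a\in(0,1]$. As $y(z_1)\le y(|\mathbf z|)$, we have $m_1(a)\le f(s)<\infty$. Put $x=f'(\sqrt2s)\in[0,\bar x]$, so that $f^*(x)=\sqrt2sx-f(\sqrt2s)$, and choose $t$ with $y(t)=x$. Evaluating at $\mathbf z=(t,t)/\sqrt2$, and using \eqref{eq:pair} and (a),
\[m_2(a)\ge s(\sqrt2x-Bx^2)-f^*(x)=f(\sqrt2s)-Bsx^2\ge\rho f(s)\ge\rho\,m_1(a).\qedhere\]
\end{proof}

\begin{theorem}\label{thm:upper}
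Suppose Assumption \ref{assn:R} holds. In each of the following cases there is $\kappa>0$, depending only on the quantities shown, for which the stated conditions make $R$ $\rho$-attainable by a convex valuation.
\begin{enumerate}[(i)]
\item For $\rho>\sqrt2$, with $\kappa=\kappa(\rho,c)$: the curvature is at most $c$, $\nu\le\kappa$ and $\hat R\le\kappa\nu^{-2\gamma}$.
\item For $\rho=\sqrt2$ and $0<\epsilon<D$, with $\kappa=\kappa(\epsilon)$: the curvature is at most $\kappa$, $\nu\le\kappa$ and $\log\hat R\le(D-\epsilon)/\nu$.
\item For $1<\rho<\sqrt2$ and $0<\epsilon<x_\rho$, with $\kappa=\kappa(\rho,\epsilon)$: the curvature is at most $\kappa$ and $\nu\le x_\rho-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $B=b+\sqrt2c+1$, with $\bar x$ as in \eqref{eq:pair}. Put $\sigma=2^{\mu/2}$ and $A=B(2+3\mu)^2\sigma/(\sigma-1)$, and define
\[f(s)=s(u+Au^2),\qquad u=u(s)=\big(s/(M\hat R)\big)^\mu.\]
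Choose $M$, depending only on $\rho$ and $c$, so large that $Au\le1$ and $(2+3\mu)u\le\bar x$ for $s\le\sqrt2\hat R$. Then $f$ is convex and $f'\le(2+3\mu)u\le\bar x$. As $u(\sqrt2s)=\sigma u(s)$ and $\rho=\sqrt2\sigma$,
\[f(\sqrt2s)-\rho f(s)=\sqrt2\,sA\sigma(\sigma-1)u(s)^2\ge Bs(2+3\mu)^2\sigma^2u(s)^2,\]
which gives (a). The quantity $s\nu-f(s)$ is positive only if $u(s)<\nu$, that is, $s<M\hat R\nu^{1/\mu}$. It is therefore at most $M\hat R\nu^{2\gamma}$. Lemma \ref{lem:build} applies with $\kappa=\min\{\bar x,1/M\}$.

(ii) Put $D'=D-\epsilon$. Choose $c>0$ and $B$ with $b+\sqrt2c<B<bD/D'$, and take $\bar x$ as in \eqref{eq:pair}. For $M>\sqrt2$, define $f(0)=0$ and
\[f(s)=s\,u(s),\qquad u(s)=\frac{D'}{\log(M\hat R/s)}.\]
Then $f'=u+u^2/D'$ is increasing, so $f$ is convex. From $1/u(s)-1/u(\sqrt2s)=(\log2)/(2D')$ we obtain
\[f(\sqrt2s)-\sqrt2f(s)=\frac{bD}{D'}\,s\,u(s)\,u(\sqrt2s).\]
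As $M\to\infty$, uniformly in $s/\hat R\in(0,1]$, we have $u(\sqrt2s)\to0$ and
\[\frac{f'(\sqrt2s)^2}{u(s)\,u(\sqrt2s)}\to1.\]
Hence (a) holds, and $f'\le\bar x$, for some $M$ depending only on $\epsilon$. Again $s\nu-f(s)$ is positive only if $u(s)<\nu$, so it is at most $M\hat Re^{-D'/\nu}\nu\le M\nu$. Lemma \ref{lem:build} applies with $\kappa=\min\{c,\bar x,1/M\}$.

(iii) Put $x=x_\rho-\epsilon$. As $\bar\Gamma(x)>\rho x$, there are finitely many points $u_i\ge0$ and weights $w_i>0$ with
\[\sum w_i=1,\qquad\sum w_iu_i=x,\qquad\sum w_i\Gamma(u_i)>\rho x.\]
Choose $t_i$ with $y(t_i)=u_i$, and define the prudent convex valuation
\[\CV(F)=\max\Big\{\sup_{\alpha\le k}F,\ \sum_iw_i\sup_{|\mathbf z|\le t_i}F\Big\}.\]
As $\nu\le x$, we have $m_1(a)=a\hat Rx$. Define $u_i'$ by
\[\log(1+u_i')=\log(1+u_i)-\kappa\log^2(1+u_i),\]
so $u_i'\ge0$ for small $\kappa$. Applying the curvature bound at the points $t_i(\cos\omega,\sin\omega)$ gives $m_2(a)\ge a\hat R\sum w_i\Gamma(u_i')$. By continuity of $\Gamma$, this exceeds $\rho\,m_1(a)$ when $\kappa$ is small.
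\end{proof}

\begin{remark}
In case (ii), the last estimate in the proof gives $f^*(x)\le M\hat R\,x\,e^{-D'/x}$. Near the MLE, the penalty we use for the square-root rule thus vanishes faster than any power of the divergence. In this sense it lies between the DR-penalties with $\gamma<\infty$ and $\gamma=\infty$.
\end{remark}

\section{Heavy tails}

We now turn to three of the risk assessments considered in \cite{Cohen2017}. For $\beta\in(0,1)$, the Value at Risk, expected shortfall and minmaxvar distortion risk of a Pareto loss are
\[\beta^{-1/\theta},\qquad\frac{\theta}{\theta-1}\beta^{-1/\theta},\qquad\frac{\beta\theta}{\beta\theta-1},\]
where the last two are infinite if the denominator is not positive. In terms of $v=\hat\theta/\theta-1$, all three have the form
\begin{equation}\label{eq:form}
\hat R=e^L(1+1/\Delta),\qquad\psi=Lv-\log(1-v/\Delta),
\end{equation}
with $\psi=\infty$ for $v\ge\Delta$. The parameters are as follows.
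\begin{center}
\begin{tabular}{lcc}
 & $L$ & $\Delta$\\ \hline
Value at Risk & $\log(1/\beta)/\hat\theta$ & $\infty$\\
Expected shortfall & $\log(1/\beta)/\hat\theta$ & $\hat\theta-1$\\
Minmaxvar & $0$ & $\beta\hat\theta-1$
\end{tabular}
\end{center}
Assumption \ref{assn:R} holds whenever $\Delta>0$.

\begin{lemma}\label{lem:pareto}
For these risk assessments, suppose $\Delta>0$ and put
\[\Lambda=L+1/\Delta,\qquad c=(1+2/\Delta)/\Lambda,\qquad x=\Lambda\sqrt{2k/N}.\]
Then $R$ has curvature at most $c$, and $\log(1+\nu)\ge x$. If $4cx<1$, then also $\log(1+\nu)\le x(1+4cx)$.
\end{lemma}
\begin{proof}
Let $z=t\ge0$ and $\tau=t/\sqrt N$. As $\tau^2/2=\int_0^vu(1+u)^{-2}du$, we have $v/(1+v)\le\tau\le v$. We claim that
\begin{equation}\label{eq:sandwich}
\Lambda\tau\le\Lambda v\le\psi(t)\le\Lambda\tau+c\,\psi(t)^2.
\end{equation}
The first two inequalities are immediate. The last is trivial if $\psi(t)\ge\Lambda\Delta/2$, as then $c\,\psi(t)\ge1$. Otherwise $v/\Delta\le1/2$, so
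\[\psi(t)-\Lambda\tau\le\Lambda(v-\tau)+\frac{v^2}{\Delta^2}\le\Big(\Lambda+\frac1{\Delta^2}\Big)v^2\le\Big(\frac1\Lambda+\frac1{(\Lambda\Delta)^2}\Big)\psi(t)^2.\]
This suffices, as $\Lambda\Delta\ge1$.

From \eqref{eq:sandwich} we obtain $\psi(ut)\ge u\Lambda\tau\ge u(\psi(t)-c\,\psi(t)^2)$, and also $\psi(\sqrt{2k})\ge x$. If $4cx<1$, then \eqref{eq:sandwich} shows that $\psi$ cannot equal $2x$ on $[0,\sqrt{2k}]$. By continuity $\psi(\sqrt{2k})<2x$, and a further use of \eqref{eq:sandwich} gives the upper bound.
\end{proof}

\subsection{Expected shortfall and Value at Risk}

\begin{theorem}\label{thm:main}
Fix $k>0$ and $\rho>1$, and let $H_N=H_N(\rho)$ be given by \eqref{eq:horizon}. Let $R_N$ be the Value at Risk or the expected shortfall with tail probability $\beta_N\to0$. Suppose $\hat\theta_N\to\theta_0\in(0,\infty)$, with $\theta_0>1$ in the case of expected shortfall, and put $L_N=\log(1/\beta_N)/\hat\theta_N$. Then, for every $\epsilon\in(0,1)$ and all sufficiently large $N$,
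\begin{enumerate}[(i)]
\item $R_N$ is $\rho$-attainable if $L_N\le(1-\epsilon)H_N$,
\item $R_N$ is not $\rho$-attainable if $L_N\ge(1+\epsilon)H_N$.
\end{enumerate}
If $\rho>\sqrt2$, the bounds $(1\pm\epsilon)H_N$ can be replaced by $H_N\pm K$, for a constant $K$ depending only on $k$, $\rho$ and $\theta_0$.
\end{theorem}
\begin{proof}
In Lemma \ref{lem:pareto} we have $\Lambda\sim L_N\to\infty$, $c\to0$ and $cx=O(N^{-1/2})$. Therefore the curvature tends to zero, and
\begin{equation}\label{eq:asym}
\log\hat R=L_N+O(1),\qquad\log(1+\nu)=(1+o(1))\,L_N\sqrt{2k/N}.
\end{equation}

Suppose $\rho>\sqrt2$. By \eqref{eq:asym}, $\log(\hat R\bar\nu^{2\gamma})=g_N(L_N)+O(1)$, where
\[g_N(L)=L+2\gamma\log\min\{L/\sqrt N,1\}.\]
The function $g_N$ has slope at least one, and $g_N(H_N)=O(1)$. For large $K$, Theorem \ref{thm:lower}(i) therefore excludes $L_N\ge H_N+K$. Along those $N$ with $L_N\le H_N-K$ we have $\nu\to0$, and Theorem \ref{thm:upper}(i) applies.

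Suppose $\rho=\sqrt2$, so that $H_N^2\sqrt{2k/N}=D$. If $L_N\le(1-\epsilon)H_N$, then $\nu\to0$ and $\nu\log\hat R\le(1+o(1))(1-\epsilon)^2D$, so Theorem \ref{thm:upper}(ii) applies. If $L_N\ge(1+\epsilon)H_N$, then $\bar\nu\ge D/H_N$ for large $N$. Attainability would then give $\log\hat R\le(1+\epsilon/2)H_N+O(1)$, by Theorem \ref{thm:lower}(ii) with $\epsilon D/2$ in place of $\epsilon$. This contradicts \eqref{eq:asym}.

Finally, suppose $\rho<\sqrt2$. Then \eqref{eq:asym} reads
\[\log(1+\nu)=(1+o(1))\,\frac{L_N}{H_N}\log(1+x_\rho).\]
As $\hat R\to\infty$, the result follows from Theorems \ref{thm:lower}(iii) and \ref{thm:upper}(iii).
\end{proof}

The conditions in \cite{Cohen2017} are required to hold whichever model is true. The corresponding form of our result is as follows.

\begin{corollary}\label{cor:range}
Let $\rho>\sqrt2$ and $\beta_N\to0$, and let the observations be iid Pareto with index $\theta$. The expected shortfall is almost surely $\rho$-attainable for all large $N$, for every $\theta>1$, if and only if
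\[\limsup_{N\to\infty}\frac{\log(1/\beta_N)}{\log N}\le\gamma.\]
The same holds for the Value at Risk, for every $\theta>0$, if and only if this upper limit is zero.
\end{corollary}
\begin{proof}
Write $r$ for the upper limit. As $\hat\theta_N\to\theta$ almost surely, $\limsup L_N/H_N=r/(\gamma\theta)$. By Theorem \ref{thm:main}, attainability holds eventually if $r<\gamma\theta$, and fails infinitely often if $r>\gamma\theta$.
\end{proof}

\begin{remark}
Taking $\rho=2$ and comparing with Example \ref{ex:cohen}, we see that the truncation of \cite{Cohen2017} already reaches the best exponent available to a prudent likelihood-based valuation with additive margins. More precisely, for large $N$ every such valuation is infinite once the fitted Value at Risk $\beta^{-1/\hat\theta}$ exceeds a certain constant multiple of $N/\log^2N$.
\end{remark}

\subsection{Distortion risk}

For the minmaxvar risk, extremity is measured by the closeness of $\beta\hat\theta$ to $1$.

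\begin{theorem}
Fix $k>0$ and $\rho>\sqrt2$, and suppose $\Delta_N=\beta_N\hat\theta_N-1$ is positive and tends to zero. There is a constant $K$ such that, for all large $N$, the minmaxvar risk is $\rho$-attainable if $\Delta_N\ge KN^{-\gamma/(2\gamma+1)}$, and is not $\rho$-attainable if $\Delta_N\le K^{-1}N^{-\gamma/(2\gamma+1)}$.
\end{theorem}
\begin{proof}
In Lemma \ref{lem:pareto} we have $c=2+\Delta_N\le3$ and $x=\sqrt{2k/N}/\Delta_N$, while $\hat R=1+1/\Delta_N$. As $\nu\ge x$,
\[\hat R\bar\nu^{2\gamma}\ge\min\big\{\Delta_N^{-1},\ (2k/N)^\gamma\Delta_N^{-(2\gamma+1)}\big\},\]
and the second claim follows from Theorem \ref{thm:lower}(i). In the first case $x\to0$, so $\nu\sim x$ and $\hat R\nu^{2\gamma}\sim(2k/N)^\gamma\Delta_N^{-(2\gamma+1)}$. Theorem \ref{thm:upper}(i) then applies, for large $K$.
\end{proof}

The argument in \cite[Section 4.5]{Cohen2017} for $\gamma=1$ needs $\Delta_N$ to be at least of order $N^{-1/4}$. We see that attainability with $\rho=2$ persists down to order $N^{-1/3}$, and no further.

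\begin{remark}
Theorems \ref{thm:lower} and \ref{thm:upper} use the Pareto model only through Lemma \ref{lem:root}. We have not treated models with nuisance parameters, such as the generalized Pareto family with unknown scale, where the required convexity in the signed root is less clear.
\end{remark}

\section*{Appendix}

We prove Theorem \ref{thm:lower}. The first step shows that invariance lets us compare two positions using only their extreme values on each level set of the likelihood. We identify $\mathbf z$ with the complex number $z_1+iz_2$.

\begin{lemma}\label{lem:compare}
Let $\CV$ be a likelihood-based valuation and $F,G\in\CC$. Suppose there are unit vectors $\mathbf e,\mathbf e'$ such that, for every $t\ge0$,
\[\max_{|\mathbf z|=t}F(\mathbf z)\le G(t\mathbf e)\qquad\text{and}\qquad F(t\mathbf e')\le\min_{|\mathbf z|=t}G(\mathbf z).\]
Then $\CV(F)\le\CV(G)$.
\end{lemma}
\begin{proof}
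The hypotheses are inherited by $F\wedge M$ and $G\wedge M$, so by Definition \ref{def:val}(ii) we may suppose $F$ and $G$ are finite. Rotations preserve $\alpha$. Rotating $F$ and $G$ separately, we may also suppose $\mathbf e=1$ and $\mathbf e'=-1$.

For $r\in[0,1)$, the map $S_r(\zeta)=(\zeta+r)/(1+r\zeta)$ is a diffeomorphism of the unit circle, with inverse $S_{-r}$. As $r\to1$, it converges to $1$ uniformly outside any neighbourhood of $-1$. Fix $\epsilon>0$. We claim that, for each integer $n\ge1$, there is $r_n<1$ such that
\begin{equation}\label{eq:swirl}
F(t\zeta)\le G\big(tS_r(\zeta)\big)+\epsilon
\end{equation}
for all $|\zeta|=1$, $t\le n$ and $r\in[r_n,1)$. By uniform continuity on the disc of radius $n$, there is a neighbourhood $U$ of $-1$ such that $F(t\zeta)\le F(-t)+\epsilon$ for $\zeta\in U$ and $t\le n$. For these $\zeta$, \eqref{eq:swirl} follows from the second hypothesis. For $\zeta\notin U$ and $r$ close to $1$, uniform continuity gives $G(tS_r(\zeta))\ge G(t)-\epsilon$, and \eqref{eq:swirl} follows from the first.

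As $F(0)\le G(0)$, there is also $t_0>0$ such that \eqref{eq:swirl} holds for every $r\in[0,1)$ when $t\le t_0$. Choose a smooth function $r:[0,\infty)\to[0,1)$ which vanishes near zero and satisfies $r(t)\ge r_{\lceil t\rceil}$ for $t\ge t_0$. Then $T(t\zeta)=tS_{r(t)}(\zeta)$ is a diffeomorphism of the plane which preserves $\alpha$, and $F\le G\circ T+\epsilon$. Hence $\CV(F)\le\CV(G)+\epsilon$.
\end{proof}

From now on Assumption \ref{assn:R} holds, and $\CV$ is a valuation as in Definition \ref{def:attain}. For $s>0$, write
\[q(s)=\frac1s\,\CV\big(s\,y(z_1)\big),\]
so that $m_1(a)=s\,q(s)$ when $s=a\hat R$. Prudence gives
\begin{equation}\label{eq:start}
q(s)\ge\nu-1/s.
\end{equation}
As $y\ge-1$, we have $sy\le\hat Ry+\hat R$ for $s\le\hat R$, and so
\begin{equation}\label{eq:bounded}
\sup_{0<s\le\hat R}s\,q(s)\le m_1(1)+\hat R<\infty.
\end{equation}

\begin{lemma}\label{lem:step}
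If $(\lambda,d)$ is admissible and $0<s\le\hat R$, then
\[q(\lambda s)\ge\frac{\rho\,q(s)-d}{\lambda}.\]
\end{lemma}
\begin{proof}
Put $F=s\,y(z_1)+s\,y(z_2)$ and $G=s(\lambda y(z_1)+d)$, and note that $d\ge\Gamma(0)=0$. If $|\mathbf z|=t>0$ and $y(t)<\infty$, monotonicity and convexity give $\psi(z_i)\le(|z_i|/t)\psi(t)$. Hence
\[y(z_1)+y(z_2)\le\Gamma(y(t))\le\lambda y(t)+d.\]
The outer inequality is trivial if $t=0$ or $y(t)=\infty$. This is the first hypothesis of Lemma \ref{lem:compare}, with $\mathbf e=(1,0)$. As $y$ is convex, $y(0)=0$ and $y(-t)\le0$, we also have
\[2y(-t/\sqrt2)\le\sqrt2\,y(-t)\le\lambda y(-t)+d.\]
This is the second hypothesis, with $\mathbf e'=-(1,1)/\sqrt2$. Therefore
\[\rho s\,q(s)\le m_2(s/\hat R)=\CV(F)\le\CV(G)=\lambda s\,q(\lambda s)+sd.\qedhere\]
\end{proof}

The next lemma says that, once the margin is a large multiple of the fitted risk, it explodes before the position has doubled.

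\begin{lemma}\label{lem:blow}
There is $q^*\ge1$, depending only on $\rho$, such that $q(s)<q^*$ for all $s\le\hat R/2$.
\end{lemma}
\begin{proof}
Put $\sigma=\rho^{1/3}$ and $\eta_j=\eta\sigma^{-j/3}$, where $\eta>0$ is so small that $1+\eta\le\min\{\sigma,\sqrt2\}$ and $\prod_{j\ge0}(1+\eta_j)\le2$. Choose $q^*\ge1$ with $\eta^{-3}\le(\sigma^3-\sigma^2)q^*$.

Suppose $q(s_0)\ge q^*$ for some $s_0\le\hat R/2$, and define $s_{j+1}=(1+\eta_j)s_j$. Then $s_0\le s_j\le\hat R$ for all $j$. If $q(s_j)\ge q^*\sigma^j$, Lemmas \ref{lem:lines}(ii) and \ref{lem:step} give
\[q(s_{j+1})\ge\frac{\sigma^3q^*\sigma^j-\eta^{-3}\sigma^j}{1+\eta_j}\ge q^*\sigma^{j+1}.\]
By induction $s_jq(s_j)\to\infty$, which contradicts \eqref{eq:bounded}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each case we start from the lower bound \eqref{eq:start} at a point $s_0$. A \emph{step} with an admissible pair $(\lambda,d)$ replaces a lower bound $x$ for $q(s)$ by the lower bound
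\[x^+=(\rho x-d)/\lambda\]
for $q(\lambda s)$. Suppose $J$ steps raise the bound to at least $q^*$. Then
\begin{equation}\label{eq:count}
\hat R<2^{1+J/2}s_0.
\end{equation}
Otherwise, as each $\lambda\le\sqrt2$, every point visited would lie in $(0,\hat R/2]$. All the steps would be justified by Lemma \ref{lem:step}, and the final bound would contradict Lemma \ref{lem:blow}. It remains to count the steps.

(i) Take $s_0=2/\bar\nu$, with initial bound $\bar\nu/2$. Each step with the pair $(\sqrt2,0)$ multiplies the bound by $2^{\mu/2}$. We may therefore take $J$ with $2^{J/2}\le\sqrt2\,(2q^*/\bar\nu)^{1/\mu}$. By \eqref{eq:count}, $\hat R\le K\bar\nu^{-1-1/\mu}=K\bar\nu^{-2\gamma}$.

(ii) Choose $b'\in(0,b)$ and $\eta\in(0,1)$ such that
\[\frac{\log2}{\sqrt2\,b'(1-\eta)}\le D+\frac\epsilon2,\]
and let $x_1$ be as in Lemma \ref{lem:lines}(iii). Take $s_0=1/(\eta\bar\nu)$, with initial bound $(1-\eta)\bar\nu$. While the current bound $x$ is at most $x_1$, use the pair $(\sqrt2-2b'x,\,b'x^2)$. This gives $x^+>0$ and
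\[\frac1{x^+}=\frac1x-\frac{b'}{\sqrt2-b'x}\le\frac1x-\frac{b'}{\sqrt2},\]
so there are at most $\sqrt2/(b'(1-\eta)\bar\nu)$ steps of this kind. Once $x>x_1$, use the pair $(\sqrt2-2b'x_1,\,b'x_1^2)$, for which
\[x^+\ge\frac{\sqrt2-b'x_1}{\sqrt2-2b'x_1}\,x.\]
The number of further steps needed is bounded in terms of $\epsilon$ alone. By \eqref{eq:count},
\[\log\hat R\le\frac{D+\epsilon/2}{\bar\nu}+\log\frac1{\bar\nu}+K',\]
with $K'$ depending only on $\epsilon$. The claim follows, as $\log(1/\bar\nu)\le\epsilon/(2\bar\nu)+\log(2/\epsilon)$.

(iii) Suppose $\nu>x_\rho+\epsilon$. Take $s_0=2/\epsilon$, with initial bound $x_\rho+\epsilon/2$. With the pair from Lemma \ref{lem:lines}(iv),
\[x^+-x_\rho=\frac\rho\lambda\,(x-x_\rho).\]
As $\rho/\lambda>1$, we may take $J$ depending only on $\rho$ and $\epsilon$, and \eqref{eq:count} bounds $\hat R$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Cattaneo2013}
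M.~E.~G.~V. Cattaneo.
Likelihood decision functions.
\emph{Electronic Journal of Statistics}, 7:2924--2946, 2013.

\bibitem{Cohen2016}
S.~N. Cohen.
Data-driven nonlinear expectations for statistical uncertainty in decisions.
arXiv:1609.06545, 2016.

\bibitem{Cohen2017}
S.~N. Cohen.
Data and uncertainty in extreme risks -- a nonlinear expectations approach.
arXiv:1705.08301, 2017.

\bibitem{Fritz}
T.~Fritz, X.~Mu and O.~Tamuz.
Monotone additive statistics on heavy-tailed convolution semigroups.
arXiv:1912.01733.

\bibitem{Gerber1974}
H.~U. Gerber.
On additive premium calculation principles.
\emph{ASTIN Bulletin}, 7:215--222, 1974.

\bibitem{Geweke2001}
J.~Geweke.
A note on some limitations of CRRA utility.
\emph{Economics Letters}, 71:341--345, 2001.

\bibitem{Goovaerts2004}
M.~J. Goovaerts, R.~Kaas, R.~J.~A. Laeven and Q.~Tang.
A comonotonic image of independence for additive risk measures.
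\emph{Insurance: Mathematics and Economics}, 35:581--594, 2004.

\bibitem{deHaan2006}
L.~de Haan and A.~Ferreira.
\emph{Extreme Value Theory: An Introduction}.
Springer, 2006.

\bibitem{Mu2024}
X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz.
Monotone additive statistics.
\emph{Econometrica}, 92:995--1031, 2024.

\bibitem{Weitzman2009}
M.~L. Weitzman.
On modeling and interpreting the economics of catastrophic climate change.
\emph{Review of Economics and Statistics}, 91:1--19, 2009.

\end{thebibliography}
\end{document}
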